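# The Price of a Running-Average Reward Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLGARB algorithm of Weaver and Tao uses the average of all past rewards as its baseline, on the grounds that this average eventually acts as a constant. We determine what that choice costs. We consider finite two-action systems with positive transition probabilities, a one-parameter logistic policy, and a constant step size. We assume that the mean update favours the better action near both deterministic policies. The time spent preferring the worse action then has a power-law tail, and we find its exact exponent for every discount factor and step size. The tail can be dominated by runs which find the better action, relapse, and are then trapped by an outdated baseline.

As a result, for every step size and every $\delta>0$ there are a discount factor and a Bernoulli bandit on which OLGARB eventually has regret at least $T^{1-\delta}$, although the regret with no baseline is $O(\log T)$. Shortening the memory at time $s$ to $s^\kappa$ steps, for any $\kappa>0$, can still lose an unbounded factor in the tail exponent. A memory of about $\log^2 s$ steps attains the best exponent available to any slowly varying baseline.

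## 1 INTRODUCTION

A policy-gradient learner may subtract a constant from its rewards without biasing its gradient estimate (Williams, 1992). (Sutton, 1984) suggested the average reward for this purpose, and (Dayan, 1990) showed that it need not minimize variance. (Weaver and Tao, 2001) reconciled the two for the discounted traces of (Baxter and Bartlett, 2001): the variance-minimizing constant tends to the average reward as the discount factor tends to 1. (Greensmith et al., 2004) developed the variance analysis much further.

The average reward is unknown, and it changes as the policy learns. Weaver and Tao therefore added the mean of all rewards seen so far to the on-line algorithm OLPOMDP (Baxter et al., 2001), and called the result OLGARB. The gradient bandit algorithm of (Sutton and Barto, 2018) uses the same device. On the acrobot, OLGARB learned more reliably than OLPOMDP, though some runs still went badly. We ask how likely a long bad run is, and how far a different way of averaging can reduce that likelihood.

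Variance alone does not answer such questions. (Chung et al., 2021) showed that natural policy gradient can converge to a suboptimal policy under the minimum-variance baseline. (Mei et al., 2022) showed that the exact value baseline ensures its convergence. For the ordinary gradient on bandits without a baseline, (Mei et al., 2024) proved almost sure convergence at every constant step size.

The closest work is (Baudry et al., 2025). For two arms and no baseline, they found a step size below which regret is always logarithmic, and above which it is polynomial on some instances. (Lattimore, 2026a; 2026b) studies more arms. We know of no result giving the corresponding threshold for a running-average baseline, or in the presence of eligibility traces.

We obtain this threshold exactly for each system in the class described in section 2. The running average introduces a new way to fail. A learner which has done well for a long time has a high baseline that is slow to move. If that learner relapses, it is much easier to trap than a beginner would be. Theorem 1 gives the exact cost of this effect, and section 5 shows that it can outweigh the whole benefit of the baseline.

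The proofs use three standard tools: the exponential martingales of ruin theory (Asmussen and Albrecher, 2010), perturbed test functions (Kushner, 1984), and a time change in the manner of (Lamperti, 1972). Exponential functions of the policy parameter also appear in the two-armed analyses of Baudry et al. and Lattimore.

## 2 BACKGROUND

### 2.1 THE ON-LINE LEARNING PROBLEM

There is a finite state space, and there are two actions, 0 and 1, with transition matrices $P_0$ and $P_1$. All entries of both matrices are positive. The reward function $\rho$ is scaled to have minimum 0 and maximum 1. Let $\pi_a$ be the stationary distribution of $P_a$, and let $\bar r_a=\pi_a\rho\in(0,1)$. A *bandit* is a system in which $P_a(x,\cdot)$ does not depend on $x$.

The policy has one parameter and does not observe the state. Fix a step size $\alpha>0$, a discount factor $\gamma\in[0,1)$, an initial state $X_1$ and an initial parameter $\theta_0$. At step $s$ the learner takes action $A_s=1$ with probability $p_s=1/(1+e^{-\theta_{s-1}})$, and action 0 otherwise. It receives $R_s=\rho(X_{s+1})$ and, starting from $Z_0=0$, updates

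$$Z_s=\gamma Z_{s-1}+A_s-p_s,\qquad \theta_s=\theta_{s-1}+\alpha(R_s-B_s)Z_s .$$

Write $\mathcal F_s$ for the history up to the end of step $s$, and put $H=1/(1-\gamma)$.

A baseline is *slow* if $B_s\in[0,1]$ is $\mathcal F_s$-measurable and $|B_s-B_{s-1}|\le\beta_s$ for a deterministic sequence $\beta_s\to0$. It may use full knowledge of the system. Constants are slow, and $B_s=0$ gives OLPOMDP.

Our main subject is the *$\kappa$-average*, defined by $B_0=0$ and

$$B_s=B_{s-1}+\beta_s(R_s-B_{s-1}),\qquad \beta_s=\begin{cases}s^{-\kappa},&0<\kappa\le1,\\ 1/(1+\log^2s),&\kappa=0.\end{cases}$$

OLGARB is the case $\kappa=1$.

### 2.2 MEASURING BAD RUNS

Let $Y_a$ be the effect of a single departure from action $a$:

$$Y_a=(-1)^a\sum_{k\ge0}\gamma^k(R_{k+1}-\bar r_a),$$

where $X_1\sim\pi_a$, the first action is $1-a$, and all later actions are $a$. We assume the following throughout.

**Assumption 1.** $\bar r_1>\bar r_0$, $\mathbf E Y_0>0$ and $\mathbf E Y_1>0$.

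Thus action 1 is better, and the mean update points towards it near both deterministic policies. In a bandit $\mathbf E Y_0=\mathbf E Y_1=\bar r_1-\bar r_0$, so only the first condition is needed.

Let $N_T$ count the times $1\le s\le T$ with $\theta_s\le0$, and let $N=N_\infty$. A baseline has *index* $\Lambda$ if

$$\mathbf P(N\ge n)=n^{-\Lambda/\alpha+o(1)}\qquad(n\to\infty).$$

A larger index means that long bad runs are rarer. Let $M_T$ be the expected number of times action 0 is taken in $T$ steps. In a bandit the regret is $(\bar r_1-\bar r_0)M_T$. Limits in $n$ and $T$ are taken with the system and the algorithm fixed.

## 3 THE INDEX OF A RUNNING AVERAGE

Put $\phi_a(u)=\mathbf E e^{-uY_a}$ and

$$\psi_a(u,b)=e^{uc}\phi_a(u)-1-uc,\qquad\text{where } c=(-1)^aH(b-\bar r_a).$$

This function is convex in $b$ and strictly convex in $u$. It vanishes at $u=0$, with slope $-\mathbf EY_a<0$. The inequality $e^y\ge1+y$ gives $\psi_a\ge\log\phi_a$, which tends to infinity with $u$ because $\mathbf P(Y_a<0)>0$. Hence $\psi_a(\cdot,b)$ has a unique positive root $\lambda_a(b)$.

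Three of these roots matter:

$$\lambda_{\rm fresh}=\lambda_0(\bar r_0),\qquad \lambda_{\rm stale}=\lambda_0(\bar r_1),\qquad \lambda_{\rm relapse}=\lambda_1(\bar r_1).$$

At $u=\lambda_{\rm fresh}$ we have $\phi_0(u)=1$, so $\psi_0(u,b)=e^{uc}-1-uc$. Therefore

$$\lambda_0(b)<\lambda_{\rm fresh}\quad\text{for all } b\ne\bar r_0. \tag{1}$$

**Theorem 1.** *In the setting of section 2, for every $\alpha>0$, $\gamma\in[0,1)$ and $\kappa\in[0,1]$, the $\kappa$-average has index*

$$\Lambda_\kappa=\min\Big\{\lambda_{\rm fresh},\ \lambda_{\rm stale}+\frac{\lambda_{\rm relapse}}{\kappa}\Big\},$$

*with $\Lambda_0=\lambda_{\rm fresh}$. If $\alpha<\Lambda_\kappa$, then $M_T=O(\log T)$. If $\alpha>\Lambda_\kappa$, then $M_T$ grows at least as fast as a positive power of $T$, and for OLGARB $M_T=T^{1-\Lambda_1/\alpha+o(1)}$.*

The same lemmas give two standards of comparison.

**Theorem 2.** *In the same setting, a constant baseline $b\in[0,1]$ has index $\lambda_0(b)$, and $M_T=O(\log T)$ if $\alpha<\lambda_0(b)$. Every slow baseline satisfies $\mathbf P(N\ge n)\ge n^{-\lambda_{\rm fresh}/\alpha-o(1)}$.*

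### 3.1 MOTIVATION OF THEOREM 1

This subsection is informal, and the proofs do not depend on it.

Suppose the policy nearly always takes action $a$ and the baseline is $b$. From one trial of the other action to the next, $\theta$ changes by about $\alpha(Y_a+c(E-1))$, where $E$ is an independent unit exponential. The ruin exponent of this random walk is $\lambda_a(b)/\alpha$. A fall through a distance $y$ thus has probability about $e^{-\lambda_a(b)y/\alpha}$.

To be trapped for $n$ steps, $\theta$ must reach $-\log n$. It can do so at the start of the run, with the baseline near $\bar r_0$. This has probability about $n^{-\lambda_{\rm fresh}/\alpha}$.

Alternatively, the learner can do well for $n^{1/\kappa}$ steps. By then $\theta\approx(\log n)/\kappa$, and the baseline is near $\bar r_1$ with a memory of $n$ steps. Falling back to zero has probability about $n^{-\lambda_{\rm relapse}/(\kappa\alpha)}$. The baseline cannot adjust during the remaining fall, which has probability about $n^{-\lambda_{\rm stale}/\alpha}$.

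We must show that both routes occur, and that no sequence of repeated relapses is more likely.

### 3.2 EXPONENTIAL MARTINGALES

In this subsection and the next, the baseline is any slow baseline.

Say that $\theta$ is on *side* 0 if $\theta\le0$, and on side 1 otherwise. On side $a$, the *rare* action is $1-a$. Its probability $q_s=\min(p_s,1-p_s)$ lies between $\frac12e^{-|\theta_{s-1}|}$ and $e^{-|\theta_{s-1}|}$. Define the *clock* $L_s=\sum_{i\le s}q_i$, and put $D=\alpha H$.

Since $|Z_s|\le H$, each step moves $\theta$ by at most $D$. If steps $s+1,\dots,s'$ contain $k$ rare actions, summing the trace gives

$$|\theta_{s'}-\theta_s|\le D(H+k+L_{s'}-L_s). \tag{2}$$

**Lemma 1.** *Fix a side $a$ and $v,\epsilon>0$. There are constants $C,x_0,s_0$ and adapted processes $U^\pm$ with $C^{-1}\le U_s^\pm e^{v\theta_s}\le C$ such that*

$$\pm\Big(\log\mathbf E\big[U^\pm_s/U^\pm_{s-1}\mid\mathcal F_{s-1}\big]-q_s\psi_a(\alpha v,B_{s-1})\Big)\le\epsilon q_s$$

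*whenever $s>s_0$ and $\theta_{s-1}$ is on side $a$ with $|\theta_{s-1}|\ge x_0$.*

*Proof.* Put $u=\alpha v$, $\chi=(-1)^a$ and $J(b)=\sum_{k\ge0}\gamma^k(R_{k+1}-b)$. Let $\mathbf E_x$ refer to the system started at $x$ and always given action $a$. Let $\tilde{\mathbf E}_x$ be the same with the first action changed. Define

$$W(x,z,b)=\mathbf E_xe^{-u\gamma zJ(b)},\qquad f(x,b)=\tilde{\mathbf E}_xe^{-u\chi J(b)}-1+u\chi\,\mathbf E_xJ(b).$$

Then $\pi_af(\cdot,b)=\psi_a(u,b)$. The function $g=\sum_{k\ge0}P_a^k(f-\psi_a)$ is bounded and Lipschitz in $b$, and satisfies $f+P_ag-g=\psi_a$. Set

$$U_s=e^{-v\theta_s}\,W(X_{s+1},Z_s,B_s)\,e^{q_{s+1}g(X_{s+1},B_s)}.$$

Condition on $\mathcal F_{s-1}$. Abbreviate $x=X_s$, $z=Z_{s-1}$, $b=B_{s-1}$, $q=q_s$ and $\omega=(q+\beta_s)(q+|z|)$.

If action $a$ is taken, the new trace is $z'=\gamma z-\chi q$. Since $|\log(q_{s+1}/q)|\le\alpha|z'|$, replacing $q_{s+1}$ by $q$ and $B_s$ by $b$ changes $\log U_s$ by $O(\omega)$. After these replacements, the ratio $U_s/U_{s-1}$ at the next state $y$ is

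$$\frac{e^{-uz'(\rho(y)-b)}W(y,z',b)}{W(x,z,b)}\;e^{q(g(y,b)-g(x,b))}.$$

The fraction is $1+O(q+|z|)$. By the Markov property, its mean is

$$\frac{\mathbf E_xe^{-uz'J(b)}}{\mathbf E_xe^{-u\gamma zJ(b)}}=1+qu\chi\,\mathbf E_xJ(b)+O(\omega).$$

The mean ratio given action $a$ is therefore $1+q\big(u\chi\mathbf E_xJ(b)+(P_ag-g)(x,b)\big)+O(\omega)$.

If the rare action is taken, the new trace is $\chi+O(q+|z|)$. The mean ratio is then $\tilde{\mathbf E}_xe^{-u\chi J(b)}+O(q+|z|+\beta_s)$. Weighting the two cases by $1-q$ and $q$ gives

$$\mathbf E[U_s/U_{s-1}\mid\mathcal F_{s-1}]=1+q\psi_a(u,b)+O(\omega).$$

Now put $U^\pm_s=U_se^{\pm\xi|Z_s|}$ with $0<\xi\le1$. The quantity $|Z_s|-\gamma|z|$ is at most $q$ after action $a$, and at most 1 after the rare action. Also $U_s/U_{s-1}$ is bounded. So for small $q+\beta_s$, the left side of the claimed inequality is at most

$$C_1(\xi q+\omega)-\xi(1-\gamma)|z|,$$

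with $C_1$ independent of $\xi$. Choose $\xi$ with $C_1\xi\le\epsilon/2$. Then choose $x_0$ and $s_0$ so that $C_1(q+\beta_s)\le\min\{\epsilon/2,\xi(1-\gamma)\}$. ∎

Let $I$ be a closed interval, always understood to be intersected with $[0,1]$. Call $(a,v,I)$ *subcritical* if $0<\alpha v<\lambda_a(b)$ on $I$, and *supercritical* if $\alpha v>\lambda_a(b)$ on $I$. By continuity of $\psi_a$, both properties survive a slight enlargement of $I$.

Consider times after $s_0$ at which $\theta$ is on side $a$, $|\theta|\ge x_0$ and $B\in I$. For as long as these conditions hold, Lemma 1 gives the following.

- If the triple is subcritical, $U^+_se^{\delta L_s}$ is a supermartingale for some $\delta>0$.
- If the triple is supercritical, $U^-_s$ is a submartingale.

Fix $v_0>0$ such that $(a,v_0,[0,1])$ is subcritical for both sides. Each argument below uses finitely many triples, and we take $x_0>D$ and $s_0\ge1$ large enough for all of them. From here on, $c$ and $C$ denote positive constants which may depend on these choices.

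### 3.3 EXCURSIONS

Let $\sigma_0=s_0$, and let $\sigma_1<\sigma_2<\dots$ be the later times at which $|\theta|<x_0$. Call all these times *visits*, and let $S$ be their number. At a visit, $|\theta|\le x_1:=\max\{x_0,|\theta_0|+Ds_0\}$.

The times strictly between $\sigma_j$ and $\sigma_{j+1}$ form an *excursion*, whose length $\sigma_{j+1}-\sigma_j$ may be infinite. An excursion stays on one side. A probability is *negligible* in $n$ if it is $O(n^{-k})$ for every $k$. All conditional bounds below are uniform in the history.

**Lemma 2.** *Let $(a,v,I)$ be subcritical, and let $\tau$ be a stopping time in an excursion on side $a$. For $k\ge2$, let $E$ be the event that the excursion contains $\tau+k$ and that $B\in I$ at all its times from $\tau$ onwards. Then*

$$\begin{aligned}\mathbf P(E\mid\mathcal F_\tau)&\le Ce^{v|\theta_\tau|}(k^{-1}\log k)^v&&\text{if }a=0,\\ \mathbf P(E,\text{ the excursion is finite}\mid\mathcal F_\tau)&\le C(k^{-1}\log k)^v&&\text{if }a=1.\end{aligned}$$

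*Proof.* We may assume that $k$ is large. Put $y=\delta k/(2v\log k)$. During the $k$ steps, either $|\theta|$ exceeds $\log y$, or the clock gains at least $k/(2y)=(v/\delta)\log k$. We apply the maximal inequality to the stopped supermartingale $U^+_se^{\delta(L_s-L_\tau)}$.

On side 0 it starts below $Ce^{v|\theta_\tau|}$. In either case it reaches $c\min(y,k)^v$.

On side 1 it starts below $C$, and $U^+\ge c$ when the excursion ends. The second case therefore has probability at most $Ck^{-v}$. For the first case, restart at the first time that $\theta>\log y$, where $U^+\le Cy^{-v}$. ∎

Taking $v=v_0$ shows that excursions on side 0 are almost surely finite. It also shows that the length $\ell$ of the excursion following a visit $\sigma$ satisfies

$$\mathbf P(k\le\ell<\infty\mid\mathcal F_\sigma)\le k^{-v_0+o(1)}. \tag{3}$$

**Lemma 3.** *Fix $x,x'>0$. From any stopping time with $|\theta|\le x$, the parameter reaches $(-\infty,-x']$ within $C$ steps with conditional probability at least $c$. The same holds for $[x',\infty)$. Moreover, $\mathbf P(S>j)\le Ce^{-cj}$.*

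*Proof.* To move down, we prescribe actions and rewards until the target is reached. Always prescribe $R_s=0$ if $Z_s\ge0$, and $R_s=1$ otherwise. Then $\theta$ never increases, so $q_s\ge\underline q>0$ until the target is reached. Each prescribed step thus has probability bounded below.

Choose $k_0\ge1$ with $\gamma^{k_0}H\le\underline q/2$, and let $k_1=k_0+\lceil8(x+x')/(\alpha\underline q)\rceil$. Wait a bounded time, until all later $\beta_s$ are at most $1/(4k_1)$. If now $B\ge1/2$, take action 1 for $k_1$ steps. Otherwise take action 0 for $k_1$ steps.

After the first $k_0$ of these steps, $|Z|\ge\underline q/2$ and $|R-B|\ge1/4$, and the two factors have opposite signs. The target is therefore reached. To move up, reverse the reward rule and exchange the two actions.

By the $v_0$-supermartingale, we can choose $x'$ so that from $\theta\ge x'$ the probability of another visit is at most $1/2$. Hence at each visit there is conditional probability at least $c/2$ of at most $C$ further visits. This gives the exponential tail. ∎

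**Lemma 4.** *Fix $\epsilon>0$. The conditional probability that $|\theta|$ exceeds $(1+\epsilon)\log m$ within $m$ steps of a given visit is negligible in $m$.*

*Proof.* Put $y=(1+\epsilon/2)\log m$, and count the rare actions taken in these steps while $|\theta|\ge y$. For fixed $k$, the count reaches $k$ with probability at most $(me^{-y})^k=m^{-k\epsilon/2}$. If it does not, apply (2) to each stretch with $|\theta|\ge y$. This gives $|\theta|\le y+D(H+k+2)$, which suffices for large $m$. ∎

**Lemma 5.** *Let $h=O(\log n)$ and $k=\lceil e^h\log^2n\rceil$, and let $\tau$ be a stopping time in an excursion on side $a$.*

*(i) The conditional probability that the excursion continues with $|\theta|\le h$ from $\tau$ to $\tau+k$ is negligible in $n$.*

*(ii) If $(a,v,I)$ is supercritical, there is a constant $d$ with the following property. Suppose $y<\theta_\tau$ and every point of $[y,\theta_\tau+d]$ has absolute value in $[x_0,h]$. Then, for large $n$, with conditional probability at least $ce^{-v(\theta_\tau-y)}$, either $\theta\le y$ or $B\notin I$ occurs within $k$ steps and before $\theta\ge\theta_\tau+d$.*

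*Proof.* In (i) the clock gains at least $\frac12\log^2n$. The $v_0$-supermartingale bounds the probability by $Ce^{v_0h-(\delta/2)\log^2n}$.

For (ii), stop $U^-$ when $\theta$ leaves $(y,\theta_\tau+d)$, when $B\notin I$, or after $k$ steps. Its conditional mean at that time is at least $U^-_\tau$. For large $d$, upward exits contribute at most $U^-_\tau/2$. All other outcomes have $U^-\le Ce^{-v(y-D)}$, so their probability is at least $ce^{-v(\theta_\tau-y)}$. By (i), running out of time accounts for a negligible part of this. ∎

### 3.4 WHERE THE AVERAGE LIES

**Lemma 6.** *Let $B$ be a $\kappa$-average, let $\eta>0$, and take $x_0$ sufficiently large. Fix $\epsilon\in(0,1)$ and $A\ge1$. Outside an event negligible in $n$, the following hold at each time $s$ of each excursion that follows a visit $\sigma\le n^A$:*

*(i) if $s\ge\sigma+n^\epsilon$, then $\bar r_0-\eta\le B_s\le\bar r_1+\eta$;*

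*(ii) if $s\ge\sigma+n^\epsilon\sigma^\kappa$ and the excursion is on side $a$, then $|B_s-\bar r_a|\le\eta$.*

*Proof.* We have $B_s=\sum_{i\le s}w_iR_i$ with $w_i=\beta_i\prod_{i<j\le s}(1-\beta_j)$. These weights sum to 1. Since $1/\beta_{i+1}\le1/\beta_i+1$, they are nondecreasing in $i$, and hence at most $\beta_s$.

Let $a_i$ be the side of $\theta_{i-1}$, and let $g_a$ solve $g_a-P_ag_a=P_a\rho-\bar r_a$. Centring $R_i+g_{a_i}(X_{i+1})$ at its conditional mean gives

$$R_i=\bar r_{a_i}+d_i+g_{a_i}(X_i)-g_{a_i}(X_{i+1})+O(q_i),$$

where the $d_i$ are bounded martingale differences.

Every change of side after $s_0$ is a visit. Summing by parts over each run of constant $a_i$ therefore yields

$$\Big|B_s-\sum_iw_i\bar r_{a_i}\Big|\le\Big|\sum_iw_id_i\Big|+C_2\big(e^{-x_0}+\beta_s(S+s_0+1)\big),$$

where $C_2$ depends only on the system.

By Azuma's inequality, the first term exceeds $\eta/4$ with probability at most $2e^{-c/\beta_s}$. The sum of these bounds over $s\ge n^\epsilon$ is negligible. So is $\mathbf P(S>\log^{3/2}n)$. Outside these events, for large $x_0$ and $n$, the right side is at most $\eta/2$ for all $s\ge n^\epsilon$. This proves (i).

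For (ii), note that $a_i=a$ for $\sigma+2\le i\le s$. The other indices have total weight at most $\exp(-\sum_{j=\sigma+2}^s\beta_j)$. If $\kappa>0$, the inequality $(\sigma+k)^\kappa\le\sigma^\kappa+k$ shows that this sum of gains is at least $\log(n^\epsilon/3)$. If $\kappa=0$, it is at least $cn^\epsilon/\log^2n$. In both cases the weight tends to zero uniformly. ∎

### 3.5 LOWER BOUNDS ON BAD RUNS

#### 3.5.1 The Direct Route

Let $(0,v,I)$ be supercritical. Consider a stopping time, no earlier than $s_0$, at which $|\theta|\le x_1$. Suppose that $B$ is certain to remain in $I$ for the next $n\log^3n$ steps. We claim that, conditionally on the history and for large $n$,

$$\mathbf P(\theta\le0\text{ on at least }n\text{ of these steps})\ge cn^{-v}. \tag{4}$$

First use Lemma 3 to move below $-(x_1+d+1)$. Then use Lemma 5(ii) to move down to $-\log(2n)-D(H+1)$ or lower. Together these moves take $O(n\log^2n)$ steps and have probability at least $cn^{-v}$.

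During the next $n$ steps, (2) shows inductively that $\theta\le-\log(2n)$ until a rare action occurs. With probability at least $1/2$, none occurs. This proves (4).

By (1), we may take $I=[0,1]$ and any $v>\lambda_{\rm fresh}/\alpha$. For a constant baseline we may take $I=\{b\}$ and any $v>\lambda_0(b)/\alpha$. Applying (4) at time $s_0$ proves both lower bounds in Theorem 2.

#### 3.5.2 The Route Through a Relapse

Let $B$ be a $\kappa$-average with $\kappa>0$. Take $t>\lambda_{\rm relapse}/\alpha$ and $w>\lambda_{\rm stale}/\alpha$. Choose $\eta$ so that $(1,t,I)$ and $(0,w,I)$ are supercritical for $I=[\bar r_1-2\eta,\bar r_1+2\eta]$. For small $\epsilon>0$, put

$$m=\lceil n^{(1+\epsilon)/\kappa}\rceil,\qquad h=(1+\epsilon)\log m,$$

and let $\tau$ be the first time that $\theta>h$.

Almost surely there is a last visit, and it is followed by an excursion on side 1. Choose $s_1$ so that, with probability at least $1/2$, there is no visit after $s_1$. By Lemmas 4 and 5(i), for large $n$, the $\mathcal F_\tau$-measurable event

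$$\{m<\tau\le m^{1+2\epsilon}\text{ and there is no visit in }(s_1,\tau]\}$$

has probability at least $1/3$.

On this event, apply Lemma 5(ii) on side 1, with $y=x_0$ and the interval $[\bar r_1-\eta,\bar r_1+\eta]$. By Lemma 6(ii), the probability that $B$ lies outside this interval at some time from $\tau$ onwards in the excursion is negligible. So with probability at least $ce^{-th}$ we reach a stopping time $\tau'\in(m,m^{1+3\epsilon}]$ at which

$$|\theta_{\tau'}|\le x_0,\qquad |B_{\tau'-1}-\bar r_1|\le\eta .$$

From then on $\beta_s\le n^{-1-\epsilon}$, so $B$ is certain to remain in $I$ for $n\log^3n$ steps. By (4),

$$\mathbf P(N_T\ge n)\ge c\,n^{-w-t(1+\epsilon)^2/\kappa}\qquad\text{for }T\ge m^{1+4\epsilon}. \tag{5}$$

Let $\epsilon$, $t$ and $w$ decrease to their limits. Together with the direct route, this gives $\mathbf P(N\ge n)\ge n^{-\Lambda_\kappa/\alpha-o(1)}$.

### 3.6 MATCHING UPPER BOUNDS

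Put $j_n=\log^{3/2}n$. The event $S>j_n$ is negligible. If $S\le j_n$ and $N\ge n$, then for large $n$ some excursion on side 0 has length at least $n/\log^2n$.

For a constant baseline, apply Lemma 2 with $I=\{b\}$ at the start of each of the first $j_n$ excursions. A union bound shows that the index is $\lambda_0(b)$.

For a $\kappa$-average, choose positive numbers

$$v<\lambda_{\rm fresh}/\alpha,\quad w<\min\{v,\lambda_{\rm stale}/\alpha\},\quad t<\lambda_{\rm relapse}/\alpha,\quad \nu'<\nu:=\min(v,t).$$

Choose $\eta$ so that the following triples are subcritical:

$$(0,v,[\bar r_0-\eta,\bar r_0+\eta]),\quad(0,w,[\bar r_0-\eta,\bar r_1+\eta]),\quad(1,t,[\bar r_1-\eta,\bar r_1+\eta]).$$

The middle choice is possible because $\psi_0$ is convex in $b$. Fix $A\ge1$ with $Av_0>\lambda_{\rm fresh}/\alpha$, and then a small $\epsilon>0$. We write $\lesssim$ for an inequality that holds for large $n$ up to a factor $n^{C\epsilon}$, with $C$ independent of $\epsilon$.

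#### 3.6.1 One Excursion

For a visit $\sigma\le n^A$, put $m_0=\lceil n^\epsilon\rceil$ and $m_1=\lceil n^\epsilon\sigma^\kappa\rceil$. Call the following excursion *regular* if it satisfies both conclusions of Lemma 6, and if, for $i=0,1$, we have $|\theta_{\sigma+m_i}|\le(1+\epsilon)\log m_i$ whenever it contains $\sigma+m_i$.

Let $G$ be the event that $S\le j_n$, that no visit occurs after $n^A$, and that all excursions are regular. By (3) and Lemmas 3, 4 and 6,

$$\mathbf P(G^c)\le n^{-Av_0+o(1)}.$$

For $1\le k\le n^A$, the length $\ell$ of the excursion satisfies

$$\mathbf P(\text{side 0, regular, }\ell\ge k\mid\mathcal F_\sigma)\lesssim k^{-w}\min(1,\sigma^\kappa/k)^{v-w}, \tag{6}$$

$$\mathbf P(\text{side 1, regular, }k\le\ell<\infty\mid\mathcal F_\sigma)\lesssim\min(1,\sigma^\kappa/k)^{t}. \tag{7}$$

Bound (6) is trivial if $k\le4m_0$. If $4m_0<k\le4m_1$, apply Lemma 2 with exponent $w$ at time $\sigma+m_0$.

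If $k>4m_1$, apply Lemma 2 with exponent $v$ at $\tau=\sigma+m_1$. On histories that are regular up to $\tau$, the resulting bound is

$$\lesssim e^{v|\theta_\tau|}k^{-v}\lesssim e^{w|\theta_\tau|}m_1^{v-w}k^{-v}.$$

Now run the $w$-supermartingale from $\sigma+m_0$ to $\tau$. It shows that the expectation of $e^{w|\theta_\tau|}$, restricted to these histories, is $\lesssim1$. This proves (6).

Bound (7) is trivial if $k\le4m_1$. Otherwise it follows from Lemma 2 with exponent $t$ at time $\sigma+m_1$.

#### 3.6.2 Repeated Relapses

By (6), late excursions are the dangerous ones. We now bound how late an excursion can start.

Call an excursion *long* if its length is finite and at least $n^{\sqrt\epsilon}$. Set $K_i=\sigma_{i+1}/\sigma_i$ if excursion $i$ is long, is regular, and ends by time $n^A$. Otherwise set $K_i=1$.

Both (6) and (7) are $\lesssim\min(1,\sigma/k)^\nu$. Summing over dyadic values of $k\le n^A$ gives $\mathbf E[K_i^\nu\mid\mathcal F_{\sigma_i}]\lesssim1$. Hölder's inequality and (3) then give

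$$\mathbf E[K_i^{\nu'}\mid\mathcal F_{\sigma_i}]\le1+n^{C\epsilon-(1-\nu'/\nu)v_0\sqrt\epsilon+o(1)}\le1+\log^{-2}n,$$

provided that $\epsilon$ is small and $n$ is large.

On $G$, a long excursion multiplies the current time by $K_i$, and any other finite excursion adds at most $n^{\sqrt\epsilon}$. Hence every visit satisfies

$$\sigma_j\le\bar\sigma_j:=n^{2\sqrt\epsilon}\prod_{i<j}K_i .$$

Here $\bar\sigma_j$ is $\mathcal F_{\sigma_j}$-measurable, and $\mathbf E\bar\sigma_j^{\nu'}\le2n^{2\nu'\sqrt\epsilon}$ for $j\le j_n$.

Put $\mu=\min(v-w,\nu'/\kappa)$, with $\mu=v-w$ when $\kappa=0$. For $k=n/\log^2n$, bound (6) is $\lesssim n^{-w-\mu}\sigma^{\kappa\mu}$. Since $\kappa\mu\le\nu'$,

$$\mathbf P(N\ge n,\ G)\lesssim n^{-w-\mu}\sum_{j\le j_n}\mathbf E\bar\sigma_j^{\nu'}\lesssim n^{-w-\mu+2\nu'\sqrt\epsilon}.$$

Let $\epsilon\to0$, and then let $v,w,t,\nu'$ increase to their limits. The quantity $\alpha(w+\mu)$ tends to

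$$\min\Big\{\lambda_{\rm fresh},\ \lambda_{\rm stale}+\frac{\min(\lambda_{\rm fresh},\lambda_{\rm relapse})}{\kappa}\Big\}=\Lambda_\kappa .$$

This establishes the index in Theorem 1.

### 3.7 THE NUMBER OF WRONG ACTIONS

For every slow baseline,

$$\tfrac12\mathbf EN_{T-1}\le M_T\le\mathbf EN_T+O(\log T). \tag{8}$$

The first inequality is immediate. For the second, we must bound the expected clock time spent on side 1. Visits and times before $s_0$ contribute $O(1)$. Times with $\theta>\log T$ contribute at most 1.

For each excursion and each integer $0\le k\le\log T$, start the $v_0$-supermartingale at the first entry to $[k,k+1)$. The probability that the excursion is in this band after a further clock time $y$ is at most $Ce^{-\delta y}$. Each band therefore contributes $O(1)$ per excursion in expectation. Since $\mathbf ES<\infty$, (8) follows.

For a baseline of index $\Lambda$, we have $\mathbf EN_T\le\sum_{n\le T}\mathbf P(N\ge n)$. This is bounded if $\alpha<\Lambda$, and is at most $T^{1-\Lambda/\alpha+o(1)}$ if $\alpha>\Lambda$.

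In the other direction, (4) gives $\mathbf EN_T\ge T^{1-\lambda_{\rm fresh}/\alpha-o(1)}$. For $\kappa>0$, (5) gives

$$\mathbf EN_T\ge T^{\kappa-(\kappa\lambda_{\rm stale}+\lambda_{\rm relapse})/\alpha-o(1)}.$$

If $\alpha>\Lambda_\kappa$, one of these two exponents is positive. For $\kappa=1$, the larger of them is $1-\Lambda_1/\alpha$. This completes the proofs of Theorems 1 and 2. ∎

## 4 ALGORITHMS

By Theorem 2, no slow baseline has an index above $\lambda_{\rm fresh}$. By Theorem 1, the $\kappa$-average reaches this limit exactly when

$$\kappa\,(\lambda_{\rm fresh}-\lambda_{\rm stale})\le\lambda_{\rm relapse}.$$

The condition always holds for $\kappa=0$. One line of OLGARB therefore needs to change:

$$B:=B+\frac{R_s-B}{s}\qquad\text{becomes}\qquad B:=B+\frac{R_s-B}{1+\log^2s}.$$

The modified algorithm needs no model and no additional storage. On every system in our class, it has the largest index available to a slow baseline.

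## 5 EXAMPLES

### 5.1 A BANDIT WITH SPARSE REWARDS

Let action 1 pay 1 with probability $1/2$, and let action 0 pay 1 with probability $r\in(0,1/4]$. Otherwise the reward is 0.

**Corollary 1.** *(i) For every $\gamma\in[0,1)$ and $\kappa\in(0,1]$, the ratio of $\Lambda_\kappa$ to the index of OLPOMDP tends to zero as $r\to0$. So does $\Lambda_\kappa/\Lambda_0$.*

*(ii) For every $\alpha>0$ and $\delta\in(0,1)$, there are $\gamma$ and $r$ such that OLGARB has regret at least $T^{1-\delta}$ for all large $T$, while OLPOMDP and the algorithm of section 4 have regret $O(\log T)$.*

*Proof.* Discarding all rewards after the first gives

$$\psi_0(u,0)\le uHr-\frac{1-e^{-u}}2\le uHr-\frac{u}{2(1+u)}.$$

Hence $\Lambda_0\ge\lambda_0(0)\ge1/(2Hr)-1$.

Applying Jensen's inequality to the later rewards gives $\phi_0(u)\ge1/2$. So when $uH(\frac12-r)=2$, we have $\psi_0(u,\frac12)\ge e^2/2-3>0$. Hence $\lambda_{\rm stale}\le8/H$.

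Finally,

$$\phi_1(u)=\big(re^{u/2}+(1-r)e^{-u/2}\big)\prod_{k\ge1}\cosh(u\gamma^k/2).$$

This is at least $re^{u/2}$, so $\lambda_{\rm relapse}\le2\log(1/r)$. Part (i) follows.

For (ii), use $\log\cosh y\ge y^2/4$ on $[0,1]$. For $u\le2$, this gives

$$\log\phi_1(u)\ge-\frac u2+\frac{u^2\gamma^2}{16(1-\gamma^2)}.$$

If $\gamma\ge0.9$, the right side is nonnegative at $u=19(1-\gamma)$. Thus $\Lambda_1\le27(1-\gamma)$, whatever the value of $r$. Choose $\gamma\ge0.9$ with $27(1-\gamma)<\delta\alpha$, and then choose $r<1/(2H(1+\alpha))$. Theorems 1 and 2 give the claim. ∎

### 5.2 DISCOUNT FACTORS NEAR 1

In Corollary 1(ii), the bandit depends on $\gamma$. We now fix the bandit and take the limit studied by Weaver and Tao.

**Corollary 2.** *Fix a bandit as in section 2, with gap $\Delta=\bar r_1-\bar r_0>0$ and reward variances $V_0$ and $V_1$. As $\gamma\to1$,*

$$\Lambda_\kappa\sim\frac{4\Delta(1-\gamma)}{\max(V_0,\kappa V_1)},$$

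*while every fixed constant baseline $b\ne\bar r_0$ has index $o(1-\gamma)$.*

*Proof.* The rewards in $Y_a$ are independent and bounded, and $\sum_{k\ge1}\gamma^{2k}\sim H/2$. Expanding their cumulant generating functions gives, for fixed $y>0$,

$$H\log\phi_a(y/H)\to-y\Delta+y^2V_a/4 .$$

Hence $H\lambda_{\rm fresh}\to4\Delta/V_0$ and $H\lambda_{\rm relapse}\to4\Delta/V_1$.

For $b\ne\bar r_0$, we have $\psi_0(y/H,b)\to e^{y(b-\bar r_0)}-1-y(b-\bar r_0)>0$ for every $y>0$. So $H\lambda_0(b)\to0$, and in particular $H\lambda_{\rm stale}\to0$. ∎

On a fixed bandit with $\gamma$ near 1, OLGARB thus has a larger index than OLPOMDP, in keeping with Weaver and Tao's experiments. Whenever the better action is also the noisier one, however, OLGARB falls short of the best index by the limiting factor $V_1/V_0$.

## 6 CONCLUSION

On typical runs, a running average settles down to a constant. On the rare runs that can determine expected regret, it may be settled at the value of a policy the learner has already abandoned. For the two-action systems studied here, Theorem 1 gives the exact cost of this lag. For every $\kappa>0$, the cost can make the $\kappa$-average arbitrarily worse, in index, than no baseline at all. A memory of about $\log^2s$ steps removes the loss, and no slow baseline can improve the index further.

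These results are asymptotic, and we have not estimated the horizon at which the exponents take effect. They concern a single policy parameter and slowly varying reward baselines. Policies with many parameters and state-dependent critics are not covered.
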